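# On the Level-Boundedness of the Natural Residual Function over Nonconvex and Integer Feasible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yamashita and Fukushima proved that a strongly coercive mapping has a level-bounded natural residual function over every closed convex set. We characterize all closed sets with this property by an inequality for nearest points. If the feasible set consists of the integer points of a closed convex set, the property holds exactly when the convex hull of these points is a polyhedron. Otherwise it fails even for a strongly coercive mapping that is the Lipschitz continuous gradient of a convex function. We also consider coercivity of order $p$, which is strong coercivity when $p=1$, and determine which orders suffice over the integer points of a half-space. The answer is a Diophantine condition on the normal vector. For a half-plane whose slope is irrational with irrationality exponent $\mu$, the critical order is $2-1/\mu$.

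**Key words:** *natural residual, level-boundedness, coercivity, integer hull, proximity, Diophantine approximation*

**Mathematics Subject Classification:** *47J20, 90C33, 90C10, 11J13*

## 1 Introduction

The aim of this paper is to identify the feasible sets, convex or not, over which strong coercivity forces the natural residual function to be level-bounded. Given a mapping $F:\mathbb R^n\to\mathbb R^n$ and a nonempty closed set $S\subseteq\mathbb R^n$, we consider the problem of finding $x\in S$ such that

$$\langle F(x),y-x\rangle+\tfrac12\|y-x\|^2\ge0\quad\forall y\in S.\tag{1}$$

For convex $S$ the quadratic term may be deleted, and (1) is the variational inequality problem [8]. The mapping $F$ need not be continuous.

Let $\Pi_S(w)$ be the set of points of $S$ nearest to $w$ in the Euclidean norm. The natural residual function is

$$r(x):=\min\{\|x-z\|\mid z\in\Pi_S(x-F(x))\}.$$

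Its zeros are the solutions of (1). When $F$ is a gradient, they are the fixed points of the projected gradient method, which is widely used over nonconvex sets [2, 4]. The function $r$ is called level-bounded if $r(x)\to\infty$ as $\|x\|\to\infty$. This property confines all approximate solutions of a given accuracy to a bounded region.

For convex $S$, strong monotonicity of $F$ implies level-boundedness [14]. Yamashita and Fukushima [17] weakened this assumption to strong coercivity, and noted that their condition makes no reference to $S$. Later studies of coercivity and error bounds for such merit functions, for example [1, 11, 12], retain the convexity of $S$. We ask how much of that convexity is needed.

In Section 3 we give a necessary and sufficient condition on a closed set $S$. Every finite union of closed star-shaped sets satisfies it. The two main results concern integer points, where the answer is arithmetic.

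- Let $S\ne\emptyset$ be the set of integer points of a closed convex set. Then $r$ is level-bounded for every strongly coercive $F$ if and only if $\operatorname{conv}S$ is a polyhedron (Theorem 4.1).
- Let $S$ be the set of integer points of a half-space, and let $1\le p<2$. Then $r$ is level-bounded for every $F$ that is coercive of order $p$ if and only if the normal vector satisfies an explicit Diophantine condition (Theorem 5.1).

The closest earlier work comes from integer programming. Meyer [13] proved that the integer hull of a rational polyhedron is a polyhedron. Dey and Morán [7] gave geometric conditions for this conclusion over general convex sets. The proximity theorem of Cook, Gerards, Schrijver and Tardos [6], extended to separable convex objectives in [9, 10], shows that integer and continuous projections onto a rational polyhedron stay a bounded distance apart. That theorem supplies the easy direction of Theorem 4.1. The other direction includes a converse of it, which we have not found in the literature.

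## 2 Coercivity of Order $p$

In this section we place strong coercivity in a scale of conditions and prepare two lemmas.

**Definition 2.1.** *Let $p\ge1$. A mapping $F:\mathbb R^n\to\mathbb R^n$ is coercive of order $p$ if*

$$\lim_{\|x\|\to\infty}\frac{\langle F(x),x-y\rangle}{\|x-y\|^p}=+\infty\quad\forall y\in\mathbb R^n.$$

*A nonempty closed set $S$ is $p$-admissible if $r$ is level-bounded for every such $F$.*

Order $1$ is the strong coercivity of [17], and the main theorem there says that closed convex sets are $1$-admissible. A $p$-admissible set is admissible for every larger order. A strongly monotone mapping is coercive of every order $p<2$. If $f$ is convex and differentiable and $f(x)/\|x\|^p\to\infty$, then $\nabla f$ is coercive of order $p$, because $\langle\nabla f(x),x-y\rangle\ge f(x)-f(y)$.

Not every closed set is $1$-admissible. Take the strongly coercive mapping $F(x)=\operatorname{sgn}(x)\sqrt{|x|}$ from [17], and let $S=\{0,1,4,9,\dots\}$. For $x=j^2+1$ with $j\ge1$ we have $j^2-j+\frac12<x-F(x)<j^2$. The nearest square is therefore $j^2$, and $r(j^2+1)=1$.

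The first lemma is a form of [17, Theorem 2.1], from which we borrow the use of finitely many test points.

**Lemma 2.1** *If $F$ is coercive of order $p$, then*

$$\lim_{\|x\|\to\infty}\frac{\langle F(x),x\rangle}{1+\|x\|^p+\|F(x)\|}=+\infty.$$

*Proof.* Fix $M>0$ and apply Definition 2.1 to the points $\pm M\sqrt n\,e_i$, where $e_i$ are the coordinate vectors. For all large $\|x\|$ we obtain

$$\langle F(x),x\rangle\ge M(1+\|x\|^p)+M\sqrt n\max_i|F_i(x)|\ge M(1+\|x\|^p+\|F(x)\|).\qquad\square$$

Conversely, any sequence with this growth can be interpolated, after thinning, by the gradient of a convex function.

**Lemma 2.2** *Let $p\ge1$, and suppose that $\langle v^k,x^k\rangle/(1+\|x^k\|^p+\|v^k\|)\to+\infty$. Then $\|x^k\|\to\infty$. Moreover, there is a convex $C^\infty$ function $f$ such that $f(x)/\|x\|^p\to\infty$ as $\|x\|\to\infty$ and $\nabla f(x^k)=v^k$ for infinitely many $k$.*

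*Proof.* The first assertion follows from the Cauchy–Schwarz inequality. Put $E_k=\langle v^k,x^k\rangle$, $\rho_k=1+\|x^k\|$ and $\rho_0=1$. Selecting terms one after another and renumbering, we may assume that $\rho_k$ increases to infinity and that

$$E_k\ge4M_k\rho_k^p+4\rho_{k-1}\|v^k\|,\qquad\text{where }M_k:=k+\sum_{j<k}\|v^j\|.$$

Define

$$a_k(x)=\langle v^k,x\rangle-\tfrac12E_k,\qquad\varphi(x)=\sum_{j\ge1}\max\{\|x\|-\rho_j,0\}^p,\qquad g=\max\{\varphi,\ \sup_ka_k\}.$$

If $\|x\|\le\rho_k$, then $a_j(x)\le0$ for all $j>k$. Hence $g$ is a finite convex function. Also $g(x)/\|x\|^p\ge\varphi(x)/\|x\|^p\to\infty$.

If $\|x-x^k\|\le1$, then $a_k(x)\ge E_k/2-\|v^k\|\ge M_k\rho_k^p$, whereas $\varphi(x)\le k\rho_k^p$ and $a_j(x)\le\|v^j\|\rho_k$ for $j<k$. So $g=a_k$ on the unit ball around $x^k$.

Let $f$ be the convolution of $g$ with an even $C^\infty$ probability density having compact support in the open unit ball. Then $f$ is convex and smooth, $f\ge g$ by Jensen's inequality, and $f=a_k$ near $x^k$. □

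## 3 Level-Boundedness over Closed Sets

We now express admissibility in terms of $S$ alone.

**Theorem 3.1** *Let $S$ be nonempty and closed, and let $p\ge1$. The following are equivalent.*

(a) *$S$ is $p$-admissible.*

(b) *For every convex $C^\infty$ function $f$ with $f(x)/\|x\|^p\to\infty$, problem (1) with $F=\nabla f$ has a bounded solution set.*

(c) *There is a constant $C$ such that*

$$\langle v,z\rangle\le C(1+\|z\|^p+\|v\|)\quad\text{whenever }z\in\Pi_S(z-v).\tag{2}$$

*Proof.* Clearly (a) implies (b). If (c) fails, there are $z^k\in\Pi_S(z^k-v^k)$ such that $(z^k,v^k)$ satisfies the hypothesis of Lemma 2.2. The function $f$ given by that lemma violates (b).

Suppose that (c) holds and that $F$ is coercive of order $p$. If $r$ is not level-bounded, there are $x^k$ and $z^k\in\Pi_S(x^k-F(x^k))$ such that $\|x^k\|\to\infty$ and $x^k-z^k$ is bounded. Put $v^k=F(x^k)-(x^k-z^k)$, so that $z^k\in\Pi_S(z^k-v^k)$. With $N_k=1+\|x^k\|^p+\|F(x^k)\|$ we have

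$$\langle v^k,z^k\rangle=\langle F(x^k),x^k\rangle+O(N_k),\qquad1+\|z^k\|^p+\|v^k\|=O(N_k).$$

Hence (2) gives $\langle F(x^k),x^k\rangle\le C'N_k$ for a constant $C'$. This contradicts Lemma 2.1. □

**Corollary 3.1** *Every nonempty closed star-shaped set is $1$-admissible, and every nonempty closed set is $2$-admissible. A finite union of $p$-admissible sets is $p$-admissible.*

*Proof.* Let $z\in\Pi_S(z-v)$. If $S$ is star-shaped about $y$, then $z$ is the point of the segment $[y,z]$ nearest to $z-v$, so $\langle v,z-y\rangle\le0$. For any $S$ and any fixed $y\in S$, the inequality $\|v\|\le\|y-z+v\|$ gives $\langle v,z-y\rangle\le\frac12\|z-y\|^2$. These inequalities imply (2) with $p=1$ and $p=2$, respectively. Finally, a nearest point in a union is a nearest point in each member that contains it. □

Thus the theorem of [17] extends to sparse vectors, to matrices of bounded rank, and to finite unions of closed convex sets. Only the orders between $1$ and $2$ remain of interest, and they are all distinct. Indeed, for $\gamma\ge1$, condition (2) shows that $\{j^\gamma\mid j=0,1,2,\dots\}$ is $p$-admissible exactly when $p\ge2-1/\gamma$.

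## 4 Integer Points of a Convex Set

To treat sets of integer points, we study how they look near points that tend to infinity.

For subsets of $\mathbb Z^n$, write $T_k\to T$ if the indicator functions converge pointwise. By a diagonal argument, every sequence of subsets has a convergent subsequence. Since a ball contains finitely many integer points,

$$T_k\to T\ \text{ and }\ z\in\Pi_T(w)\quad\Longrightarrow\quad z\in\Pi_{T_k}(w)\ \text{ for all large }k.\tag{3}$$

A subspace is called rational if it is spanned by integer vectors. For a unit vector $d$, let $V(d)$ be the smallest rational subspace containing $d$, and let $\Lambda(d)=V(d)\cap\mathbb Z^n$.

**Definition 4.1.** *A nonempty set $T\subseteq\mathbb Z^n$ is $d$-tight if $\sup\{\langle z-w,d\rangle\mid w\in\mathbb R^n,\ z\in\Pi_T(w)\}<\infty$.*

By (3), a nonempty limit of integer translates of a $d$-tight set is $d$-tight.

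**Lemma 4.1** *Let $T$ be $d$-tight. Suppose that $\langle u,d\rangle\le0$ and $\beta:=\sup_{z\in T}\langle u,z\rangle<\infty$. Then:*

(i) *the set $T'=\{z\in T\mid\langle u,z\rangle=\beta\}$ is empty or $d$-tight;*

(ii) *$u$ is orthogonal to $V(d)$.*

*Proof.* (i) Let $z\in\Pi_{T'}(w)$. For $y\in T$ and $R>0$,

$$\|y-w-Ru\|^2-\|z-w-Ru\|^2=\big(\|y-w\|^2-\|z-w\|^2\big)+2R\langle u,z-y\rangle.$$

The last term is nonnegative. The bracket is negative for only finitely many $y\in T$. These points lie outside $T'$, so they satisfy $\langle u,z-y\rangle>0$. Hence $z\in\Pi_T(w+Ru)$ for large $R$. Since $\langle z-w,d\rangle\le\langle z-w-Ru,d\rangle$, the bound for $T$ is also valid for $T'$.

(ii) Choose $z^k\in T$ such that $\langle u,z^k\rangle\to\beta$ and $T-z^k$ converges to a set $T_*$. Then $T_*$ is $d$-tight, $0\in T_*$, and $\langle u,y\rangle\le0$ on $T_*$. By (i), the set $T_*\cap u^\perp$ is $d$-tight.

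This set contains $0$ and lies in the rational subspace $W:=\operatorname{span}(\mathbb Z^n\cap u^\perp)$. Therefore $0$ is its nearest point to every $w\in W^\perp$. It follows that $-\langle w,d\rangle$ is bounded above on $W^\perp$, which means that $d\in W$. Consequently $V(d)\subseteq W\subseteq u^\perp$. □

**Lemma 4.2** *Let $Q$ be a convex set, not necessarily closed, with $Q+\mathbb R_+d\subseteq Q$. If $T=Q\cap\mathbb Z^n$ is $d$-tight, then $T+\Lambda(d)\subseteq T$.*

*Proof.* Take a counterexample in which $Q$ has the least possible dimension, with $a\in T$, $g\in\Lambda(d)$ and $a+g\notin Q$. By proper separation [15, Theorem 11.3], there is a vector $u$ such that $\langle u,y\rangle\le\langle u,a+g\rangle$ for all $y\in Q$, with strict inequality for some $y\in Q$. In particular $\langle u,d\rangle\le0$.

Lemma 4.1 (ii) now gives $\langle u,g\rangle=\langle u,d\rangle=0$. Hence $a$ maximizes $\langle u,\cdot\rangle$ over $Q$. The convex set $Q'=\{y\in Q\mid\langle u,y\rangle=\langle u,a\rangle\}$ has smaller dimension than $Q$ and satisfies $Q'+\mathbb R_+d\subseteq Q'$. By Lemma 4.1 (i), $Q'\cap\mathbb Z^n$ is $d$-tight. It contains $a$ but not $a+g$, contrary to minimality. □

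We can now prove the first main result.

**Theorem 4.1** *Let $K\subseteq\mathbb R^n$ be closed and convex, let $S=K\cap\mathbb Z^n$ be nonempty, and let $P$ be the closure of $\operatorname{conv}S$. The following are equivalent.*

(a) *The function $r$ is level-bounded for every strongly coercive $F$.*

(b) *For every differentiable convex function $f$ such that $f(x)/\|x\|\to\infty$ and $\nabla f$ is Lipschitz continuous with constant $1$, problem (1) with $F=\nabla f$ has a bounded solution set.*

(c) *$\operatorname{conv}S$ is a polyhedron.*

(d) *There is a constant $\rho$ such that $\|z-\Pi_P(w)\|\le\rho$ for all $w\in\mathbb R^n$ and $z\in\Pi_S(w)$.*

*Proof.* The implication (a) ⇒ (b) is clear. Under (d), the natural residuals over $S$ and over $P$ differ by at most $\rho$. Since $P$ is $1$-admissible, (d) implies (a).

(c) ⇒ (d). We recall the argument of [6, 9, 10]. Every nonempty face of $P=\operatorname{conv}S$ is the convex hull of a set of integer points. Hence $P=\{x\mid Ax\le b\}$ with an integer matrix $A$. Moreover $S=P\cap\mathbb Z^n$.

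Prescribing the weak signs of all components of $h$ and $Ah$ covers $\mathbb R^n$ by finitely many rational polyhedral cones. Choose finitely many nonzero integer generators for each of them, and let $\Delta$ bound their norms. Let $x=\Pi_P(w)$ and $z\in\Pi_S(w)$. By Carathéodory's theorem, $x-z$ is a nonnegative combination of at most $n$ generators of one cone.

Suppose that a generator $g$ has coefficient at least $1$. Then $g$ and $x-z-g$ lie in the same cone. It follows that $z+g\in S$, $x-g\in P$ and $\langle g,x-z-g\rangle\ge0$. Therefore

$$\|z+g-w\|^2+\|x-g-w\|^2\le\|z-w\|^2+\|x-w\|^2.$$

This is impossible, because $\|z+g-w\|\ge\|z-w\|$ and $\|x-g-w\|>\|x-w\|$. So all coefficients are less than $1$, and $\|x-z\|\le n\Delta$.

(b) ⇒ (c). Let $D$ be the compact set of all limits of $z^k/\|z^k\|$, where $z^k\in S$ and $\|z^k\|\to\infty$. Since $K$ is closed, $D$ lies in the recession cone $K^\infty$. For $d\in D$ and $\varepsilon>0$, put

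$$U(d,\varepsilon)=\{x\mid\|x\|>1/\varepsilon,\ \|x/\|x\|-d\|<\varepsilon\}.$$

*Step 1. If $z^k\in S$, $\|z^k\|\to\infty$, $z^k/\|z^k\|\to d$ and $S-z^k\to T$, then $T$ is $d$-tight.*

Suppose not. For each $j\ge1$ there are $a^j$ and $v^j$ with $a^j\in\Pi_T(a^j-v^j)$ and $\langle v^j,d\rangle>j$. Put $x^j=z^k+a^j$, where $k$ is chosen, using (3), so large that

$$x^j\in\Pi_S(x^j-v^j),\qquad\langle v^j,x^j\rangle\ge j\|x^j\|,\qquad\|x^j\|\ge1+\|v^j\|^2.$$

The points $w^j=x^j-v^j$ satisfy $\langle v^j,w^j\rangle\ge(j-1)\|x^j\|$ and $1+\|w^j\|+\|v^j\|\le3\|x^j\|$. Lemma 2.2 gives a smooth convex $f_0$ with $f_0(x)/\|x\|\to\infty$ and $\nabla f_0(w^j)=v^j$ for infinitely many $j$.

Consider the Moreau envelope $f(x)=\min_y\{f_0(y)+\frac12\|x-y\|^2\}$ (see [16]). It is convex, its gradient is Lipschitz continuous with constant $1$, and $\nabla f(y+\nabla f_0(y))=\nabla f_0(y)$ for all $y$. A bound $f_0(y)\ge M\|y\|-c$ implies $f(x)\ge M\|x\|-c-M^2/2$, so $f(x)/\|x\|\to\infty$. For infinitely many $j$ we have $\nabla f(x^j)=v^j$, and then $x^j$ solves (1). Since $\|x^j\|\to\infty$, this contradicts (b).

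*Step 2. For $d\in D$ and $g\in\Lambda(d)$, there is $\varepsilon>0$ such that $z+g\in S$ for all $z\in S\cap U(d,\varepsilon)$.*

Otherwise there is a sequence as in Step 1 with $g\notin T$. Let $Q$ consist of the points that belong to $K-z^k$ for all large $k$. Then $Q$ is convex, $Q+\mathbb R_+d\subseteq Q$, and $Q\cap\mathbb Z^n=T$. Since $0\in T$, Step 1 and Lemma 4.2 give $g\in T$, a contradiction.

*Step 3. For each $d\in D$ there is $g\in\Lambda(d)\cap K^\infty$ with $\langle g,d\rangle>0$.*

Let $b^1,\dots,b^s$ be an integer basis of $V(d)$, and choose $\varepsilon$ so that Step 2 holds for all the vectors $\pm b^i$. Take $z^k\in S$ with $\|z^k\|\to\infty$ and $z^k/\|z^k\|\to d$. If $\eta>0$ is small and $k$ is large, the points $z^k\pm jb^i$ with integer $0\le j\le\eta\|z^k\|$ all lie in $U(d,\varepsilon)$. By induction on $j$, they lie in $S$.

Taking the largest such $j$, dividing by $\|z^k\|$ and letting $k\to\infty$, we obtain $d\pm\eta b^i\in K^\infty$. Thus $K^\infty$ contains a neighborhood of $d$ in $V(d)$. Rational vectors are dense in $V(d)$, so a positive multiple of a rational vector near $d$ has the required properties.

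*Step 4.* For $d\in D$, take $g$ from Step 3 and apply Step 2 to $-g$. For small $\varepsilon$, every $z\in S\cap U(d,\varepsilon)$ then satisfies

$$z-g\in S,\qquad\|z-g\|<\|z\|.$$

By the compactness of $D$, finitely many of these sets $U(d,\varepsilon)$ cover all of $S$ except a finite subset $S_0$. Let $g^1,\dots,g^t$ be the corresponding vectors. Induction on the integer $\|z\|^2$ shows that

$$S\subseteq S_0+\mathbb Z_+g^1+\dots+\mathbb Z_+g^t.$$

The reverse inclusion holds because each $g^i$ is an integer vector in $K^\infty$. Hence $\operatorname{conv}S=\operatorname{conv}S_0+\mathbb R_+g^1+\dots+\mathbb R_+g^t$, which is a polyhedron. □

By Meyer's theorem [13], the conditions hold whenever $K$ is a rational polyhedron containing an integer point. They fail for the second-order cone $K=\{x\in\mathbb R^3\mid x_3\ge(x_1^2+x_2^2)^{1/2}\}$, where $P=K$. Over the integer points of this cone, the projected gradient method therefore has arbitrarily distant fixed points for some convex objective with superlinear growth and Lipschitz continuous gradient.

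The closedness of $K$ cannot be dropped. The set $\{z\in\mathbb Z^2\mid z_2\ge1,\text{ or }z_2=0\text{ and }z_1\ge0\}$ consists of the integer points of its convex hull, which is not closed. Nevertheless it is a union of two $1$-admissible sets, and hence $1$-admissible.

## 5 Integer Points of a Half-Space

When strong coercivity is insufficient, one may ask which order of coercivity is needed. We answer this for

$$S=\{z\in\mathbb Z^n\mid\langle u,z\rangle\le\beta\},\qquad n\ge2,\quad\|u\|=1,\quad\beta\in\mathbb R.\tag{4}$$

Write $x'=x-\langle u,x\rangle u$ and $h(x)=\beta-\langle u,x\rangle$. Thus $\|x'\|$ is the distance from $x$ to the line $\mathbb Ru$. Call $u$ rational if this line contains a nonzero integer vector, and irrational otherwise.

We use Khinchine's flatness theorem [3, Chapter VII]. It provides a constant $\omega=\omega(n)\ge1$ such that every compact convex body without integer points admits $m\in\mathbb Z^n\setminus\{0\}$ for which $\langle m,\cdot\rangle$ varies by at most $\omega$ on the body. On a cylinder with axis parallel to $u$, radius $\varrho$ and height $\varepsilon$, this variation is $2\varrho\|m'\|+\varepsilon|\langle u,m\rangle|$. So if $\varepsilon\le2\varrho$ and the cylinder has no integer point, there is $m\in\mathbb Z^n\setminus\{0\}$ with

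$$\|m'\|\le\frac{\omega}{2\varrho},\qquad\|m\|\le\frac{\omega}{\varepsilon}.\tag{5}$$

This is a form of the classical transference between inhomogeneous and homogeneous approximation [5].

**Theorem 5.1** *Let $1\le p<2$ and $\lambda=(p-1)/(2-p)$. The set (4) is $p$-admissible if and only if there is $c>0$ such that*

$$\|m'\|\ge c\|m\|^{-\lambda}\quad\forall m\in\mathbb Z^n\setminus\mathbb Ru.\tag{6}$$

*Proof.* If $u$ is rational, the vectors $m'$ form a discrete group, so (6) holds. In that case $S$ is $1$-admissible by Theorem 4.1. From now on let $u$ be irrational.

*Sufficiency.* Assume (6). Dirichlet's approximation theorem [5] then forces $\lambda>0$, that is, $p>1$. We verify (2). Let $z\in\Pi_S(w)$ and $v=z-w$.

Every point of the half-space $\{h\ge0\}$ is within distance $\sqrt n$ of $S$. If $h(w)\ge0$, then $\|v\|\le\sqrt n$ and (2) is immediate. If $h(w)<0$, then

$$h(z)-h(w)\le\|v\|\le-h(w)+\sqrt n,$$

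so $0\le h(z)\le\sqrt n$. Putting $\ell=\|v'\|$ and using Young's inequality, we obtain

$$\langle v,z\rangle\le\ell\|z\|+(|\beta|+\sqrt n)\|v\|\le\|z\|^p+\ell^{p/(p-1)}+(|\beta|+\sqrt n)\|v\|.\tag{7}$$

We may assume $\ell>0$. Set $\varepsilon=\ell^2/(4\|v\|)\le\ell/4$, and consider the cylinder of points

$$y=z-v'+\xi-su,\qquad\xi\perp u,\quad\|\xi\|\le\ell/2,\quad0\le s\le\varepsilon.$$

Each such point has $h(y)\ge0$ and

$$\|y-w\|^2=\|\xi\|^2+(\langle u,v\rangle-s)^2\le\langle u,v\rangle^2+\left(\tfrac14+\tfrac12+\tfrac1{16}\right)\ell^2<\|v\|^2.$$

Since $z$ is a nearest point, the cylinder contains no integer point. By (5) and (6),

$$\frac{\omega}{\ell}\ge c\left(\frac{4\omega\|v\|}{\ell^2}\right)^{-\lambda}.$$

Hence $\ell^{2+1/\lambda}\le C\|v\|$ for a constant $C$ independent of $w$ and $z$. As $2+1/\lambda=p/(p-1)$, inequality (7) yields (2).

*Necessity.* Assume that (6) fails. For $N\ge1$ define

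$$\psi(N)=\min\{\|m'\|\mid m\in\mathbb Z^n,\ 0<\|m\|\le N\}.$$

This function is positive and nonincreasing, and $\liminf_{N\to\infty}N^\lambda\psi(N)=0$. In particular $\psi(N)\to0$.

*Step 1: choice of scale.* Put $A=16\omega$, and call $N$ regular if $\psi(AN)\ge\psi(N)/N$. Suppose that $N$ is not regular, and let $m$ and $\tilde m$ attain $\psi(N)$ and $\psi(AN)$. The vector $m$ is primitive and $\|\tilde m'\|<\|m'\|$, so $m$ and $\tilde m$ are linearly independent. The parallelogram that they span has area at least $1$, which gives

$$1\le\|m\|\,\|\tilde m'\|+\|\tilde m\|\,\|m'\|\le2AN\psi(N).$$

If $AN$ is not regular either, the same estimate gives $1\le2A^2N\psi(AN)<2A^2\psi(N)$. This is false for large $N$. Replacing $N$ by $AN$ where necessary, we thus obtain a sequence of regular values $N\to\infty$ along which $N^\lambda\psi(N)\to0$.

*Step 2: an integer point near the boundary.* Fix $M>48\omega$, and let $N$ be a large member of this sequence. Choose $m$ attaining $\delta:=\psi(N)$, with its sign such that

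$$m=qu+\delta\theta,\qquad0\le q\le N,\quad\theta\perp u,\quad\|\theta\|=1.$$

Put

$$\ell=\frac1{8\delta}\ge1,\qquad R=N\ell^2,\qquad L=MN\ell.$$

There is a point $a\in\mathbb Z^n$ with

$$\|a'-L\theta\|\le\frac L{12},\qquad0\le h(a)\le\frac1{16N}.$$

Indeed, otherwise (5) gives a nonzero integer vector $\tilde m$ with $\|\tilde m\|\le AN$ and $\|\tilde m'\|\le6\omega/L<\delta/N$. This contradicts the regularity of $N$.

*Step 3: a displaced nearest point.* Define $w$ by $w'=a'-\ell\theta$ and $h(w)=-R$. Take $z\in\Pi_S(w)$ and put $v=z-w$. From $\|z-w\|\le\|a-w\|$ we obtain

$$\|v'\|^2+2Rh(z)\le\ell^2+2Rh(a)+h(a)^2\le\tfrac54\ell^2.$$

Therefore $\|v'\|\le\frac32\ell$ and $h(z)\le5/(8N)$. Since $z'-a'=v'-\ell\theta$,

$$\langle m,z-a\rangle=qh(a)-qh(z)+\delta(\langle\theta,v\rangle-\ell).\tag{8}$$

The right-hand side is at least $-\frac58-\frac5{16}>-1$. The left-hand side is an integer, so it is nonnegative. Now (8) gives $\delta(\langle\theta,v\rangle-\ell)\ge-qh(a)\ge-\frac1{16}$, that is,

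$$\langle\theta,v\rangle\ge\ell/2.$$

*Step 4: violation of (2).* We have $\|z'-L\theta\|\le L/12+\frac52\ell\le L/6$. Consequently

$$\langle v',z'\rangle\ge\frac{L\ell}2-\frac{3\ell}2\cdot\frac L6=\frac{MR}4.$$

Also $\|v\|\le4R$ and $|\langle u,z\rangle|\le|\beta|+1$, so

$$\langle v,z\rangle\ge\left(\frac M4-4|\beta|-4\right)R.$$

On the other hand, $\|z\|\le2L$ for large $N$, and along our sequence

$$L^p/R=M^p\big(8N^\lambda\psi(N)\big)^{2-p}\to0.$$

Thus $1+\|z\|^p+\|v\|\le6R$ for large $N$. Since $M$ can be taken arbitrarily large, no constant $C$ satisfies (2). By Theorem 3.1, $S$ is not $p$-admissible. □

Recall that the irrationality exponent $\mu(\alpha)\in[2,\infty]$ of an irrational number $\alpha$ is the supremum of the $\mu$ for which $|\alpha-a/b|<b^{-\mu}$ holds for infinitely many fractions $a/b$ with $b\ge1$.

**Corollary 5.1** (i) *If $u$ is irrational, the set (4) is not $p$-admissible for any $p<1+1/n$. For almost every $u$, it is $p$-admissible for all $p>1+1/n$ and all $\beta$.*

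(ii) *Let $\alpha$ be irrational and $S=\{z\in\mathbb Z^2\mid z_2\le\alpha z_1+\beta\}$. Then $S$ is $p$-admissible for $p>2-1/\mu(\alpha)$, and is not $p$-admissible for $p<2-1/\mu(\alpha)$. It is $\frac32$-admissible if and only if $\alpha$ is badly approximable.*

*Proof.* The orders $p\ge2$ are covered by Corollary 3.1, so let $p<2$.

(i) The order $p=1+1/n$ corresponds to $\lambda=1/(n-1)$. By Dirichlet's theorem, infinitely many $m$ satisfy $\|m'\|\le C\|m\|^{-1/(n-1)}$. So (6) fails for every smaller $\lambda$.

For given $m$, the unit vectors $u$ with $\|m'\|<\|m\|^{-\lambda}$ form a set of measure $O(\|m\|^{-(1+\lambda)(n-1)})$. These measures are summable when $\lambda>1/(n-1)$. The Borel–Cantelli lemma, applied to a sequence of such $\lambda$ decreasing to $1/(n-1)$, proves the second claim.

(ii) Here $\|m'\|=|m_1+\alpha m_2|/\sqrt{1+\alpha^2}$ and $1+\lambda=1/(2-p)$. Hence (6) holds exactly when there is $c'>0$ with $|\alpha-a/b|\ge c'b^{-1/(2-p)}$ for all fractions $a/b$. The assertions follow from the definitions. □

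For example, coercivity of order $3/2$ suffices for the slope $\sqrt2$ but not for the slope $e$, whose continued fraction has unbounded partial quotients. For a Liouville slope, no order below $2$ suffices.

## 6 Concluding Remarks

We have characterized the closed sets over which coercivity of a given order guarantees a level-bounded natural residual. For the integer points of a closed convex set, strong coercivity suffices exactly when their convex hull is a polyhedron. For the integer points of a half-space, the required order is governed by rational approximations to the normal direction.

The negative results do not depend on how ties in the projection are broken, and they persist under shorter steps. Indeed, $z\in\Pi_S(z-v)$ implies $\Pi_S(z-tv)=\{z\}$ for $0<t<1$, so the distant fixed points constructed above remain fixed for each such step size. The positive results bound approximate solutions but do not assert that an exact solution exists. For instance, (1) has no solution when $S=\mathbb Z$ and $F(x)=2x-1$.

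Two cases are left open. The first is the exact order required by the integer points of a polyhedron with several irrational facets. The second is a structural description of the admissible mixed-integer sets $K\cap(\mathbb Z^s\times\mathbb R^{n-s})$. Theorem 3.1 applies to these sets, but polyhedrality is no longer necessary, as the case $s=0$ shows.

## References

[1] S. Arefizadeh and A. Nedić, On non-monotone variational inequalities, arXiv:2510.02724, 2025.

[2] H. Attouch, J. Bolte and B.F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods, *Math. Program.* 137 (2013) 91–129.

[3] A. Barvinok, *A Course in Convexity*, American Mathematical Society, Providence, 2002.

[4] A. Beck and Y.C. Eldar, Sparsity constrained nonlinear optimization: optimality conditions and algorithms, *SIAM J. Optim.* 23 (2013) 1480–1509.

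[5] J.W.S. Cassels, *An Introduction to Diophantine Approximation*, Cambridge University Press, Cambridge, 1957.

[6] W. Cook, A.M.H. Gerards, A. Schrijver and É. Tardos, Sensitivity theorems in integer linear programming, *Math. Program.* 34 (1986) 251–264.

[7] S.S. Dey and D.A. Morán R., Some properties of convex hulls of integer points contained in general convex sets, *Math. Program.* 141 (2013) 507–526.

[8] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer-Verlag, New York, 2003.

[9] F. Granot and J. Skorin-Kapov, Some proximity and sensitivity results in quadratic integer programming, *Math. Program.* 47 (1990) 259–268.

[10] D.S. Hochbaum and J.G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, *J. ACM* 37 (1990) 843–862.

[11] G. Li and K.F. Ng, Error bounds of generalized D-gap functions for nonsmooth and nonmonotone variational inequality problems, *SIAM J. Optim.* 20 (2009) 667–690.

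[12] M.H. Li, K.W. Meng and X.Q. Yang, Kurdyka–Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems, arXiv:2212.02759, 2022.

[13] R.R. Meyer, On the existence of optimal solutions to integer and mixed-integer programming problems, *Math. Program.* 7 (1974) 223–235.

[14] J.M. Peng and M. Fukushima, A hybrid Newton method for solving the variational inequality problem via the D-gap function, *Math. Program.* 86 (1999) 367–386.

[15] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[16] R.T. Rockafellar and R.J-B. Wets, *Variational Analysis*, Springer-Verlag, Heidelberg, 1998.

[17] N. Yamashita and M. Fukushima, On the level-boundedness of the natural residual function for variational inequality problems, *Pacific Journal of Optimization* 1 (2005) 625–630.
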